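\documentclass[12pt,pre,aps,preprint]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}

\begin{document}

\title{Stability and Instability of Lattices as Local Ground States of the Void Exclusion Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The void exclusion probability $E_V(R)$ is the fraction of space left uncovered by spheres of radius $R$ centered on a point configuration. It is a many-body energy whose ground states are packings for small $R$ and coverings for large $R$. We ask for which intermediate radii a densest lattice packing remains a local minimum of this energy at fixed number density. The perturbations combine a homogeneous strain with a periodic displacement, and our neighborhoods do not depend on the period. For $E_8$ and $D_4$, scaled so that the intermediate range is $1/2<R^2<1$, we answer the question at every radius except the thresholds themselves. The $E_8$ lattice is stable for $R^2<8/9$. Beyond this radius, at which its shallow holes close, it is a strict local {\it maximum} among lattices. The $D_4$ lattice is stable for $R^2<3/4$ and then buckles into a structure with four points per cell, although it remains a local minimum among lattices for $R^2<4/5$. The Leech lattice, with intermediate range $1<R^2<2$, survives the analog of the $E_8$ threshold. For some $\epsilon_0>0$, it is stable for $R^2<48/25+\epsilon_0$ and for $R^2>2-\epsilon_0$. The interval between these two ranges is left open. The main tools are an exact harmonic expansion of $E_V(R)$ and sharp discrete Korn inequalities for the three lattices.
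\end{abstract}

\maketitle

\section{Introduction}

Several classical problems of discrete geometry can be read as searches for the ground states of interacting particles. Torquato \cite{To10} showed that the covering and quantizer problems are among them. The relevant energy is the void exclusion probability $E_V(R)$, whose $n$-body terms are intersection volumes of $n$ spheres of radius $R$. The covering problem minimizes the support of this function, and the quantizer problem minimizes its first moment. Comparing the best known solutions, he observed that $D_4$ and $E_8$ are good for packing and quantizing but not for covering, while the Leech lattice $\Lambda_{24}$ is good for all three.

This formulation supplies a separate energy for each value of $R$, and so it raises a question that the three classical problems do not. Begin with a densest packing and let the spheres swell at fixed number density. {\it At what radius does the lattice give way, and by what motion?}

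In the plane it never does, because the triangular lattice minimizes $E_V(R)$ for every $R$ by a theorem of Fejes T\'oth \cite{Fe72}. In dimensions 4, 8 and 24, the results known to us concern the two ends of the range or an average over it. At one end, $E_8$ and $\Lambda_{24}$ are the densest packings \cite{Vi17,Co17}. At the other, Sch\"urmann and Vallentin \cite{Sc05} proved that $\Lambda_{24}$ is a locally optimal lattice covering and that $E_8$ is not; see also Ref.~\cite{Du12}. Liu \cite{Li26} has shown that $D_4$ is the best lattice quantizer. The theorems on universal optimality \cite{Co22}, and on local optimality via spherical designs \cite{Sa06,Cou12}, concern pair potentials and do not apply to $E_V(R)$.

In three dimensions, Aydin and Iacobelli \cite{Ay26} and Luo and Xie \cite{Lu26} have proved that the bcc quantizer is locally optimal among periodic configurations. Overlapping spheres have also been studied within a one-parameter family of lattices \cite{Ig14}, and with a hard core in place of the density constraint \cite{Be23}.

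We locate the threshold exactly for $D_4$ and $E_8$ and find that the two lattices fail in different ways. The $E_8$ lattice fails by shear, in all directions at once, when $R$ reaches the circumradius of the regular simplex of nearest neighbors. The $D_4$ lattice fails before that radius, through a short-wavelength mode that no comparison among lattices can detect. The Leech lattice is carried past the simplex radius by its second coordination shell, and it is also stable just below its covering radius. All of these results are local.

Section~\ref{def} fixes definitions, and Sec.~\ref{state} states the theorems. In Sec.~\ref{harm}, we expand $E_V(R)$ to second order. In Sec.~\ref{korn}, we prove the inequalities that control all wave vectors simultaneously. The theorems are deduced in Sec.~\ref{results}, and Sec.~\ref{conc} discusses what remains open.

\section{Definitions and Preliminaries}
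\label{def}

Throughout, $d\ge4$. For a periodic configuration $X=\{x_p\}\subset\mathbb{R}^d$ of number density $\rho$, let $E_V(R;X)$ be the fraction of space at distance greater than $R$ from $X$. Inclusion--exclusion gives the series \cite{To10}
\begin{equation}
E_V(R;X)=1+\rho\sum_{n\ge1}\frac{(-1)^n}{n}\Big\langle\sum_{\{p_2,\ldots,p_n\}}v_n^{\rm int}(x_p,x_{p_2},\ldots,x_{p_n};R)\Big\rangle_p .
\label{series}
\end{equation}
Here $v_n^{\rm int}$ is the volume common to $n$ balls of radius $R$, the inner sum is over sets of $n-1$ other points, and $\langle\cdot\rangle_p$ is the average over a period. We write $\Theta$ for the step function and $\delta(\cdot)$ for the Dirac delta function.

Let $\Lambda$ be $D_4$, $E_8$ or $\Lambda_{24}$, with minimal squared length $m_0=2$, $2$ or $4$, respectively. The {\it shell} $m$ consists of the vectors $\lambda\in\Lambda$ with $|\lambda|^2=m$, and $\hat\lambda=\lambda/|\lambda|$. We use the following standard facts \cite{Co99}.

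(i) The minimal vectors generate $\Lambda$. The squared packing radius is $m_0/4$, and the squared covering radius is ${\cal R}_c^2=m_0/2$.

(ii) The facets of the Voronoi cell correspond to the shells $m<2m_0$. The facet of $\lambda$ is centered at $\lambda/2$ and has a deep hole among its vertices.

(iii) The group ${\rm Aut}(\Lambda)$ acts irreducibly on traceless symmetric matrices.

(iv) This group is transitive on the shell $m=2$ of $D_4$, the shells $m=2,4$ of $E_8$, and the shells $m=4,6,8$ of $\Lambda_{24}$. The stabilizer of such a vector $\lambda$ acts irreducibly on $\lambda^\perp$. (The stabilizers are $W(B_3)$; $W(E_7)$, $W(D_7)$; and ${\rm Co}_2$, ${\rm Co}_3$, $2^{11}{:}M_{23}$.)

\section{Problem Statement and Theorems}
\label{state}

Every configuration obeys $E_V(R)\ge\max\{0,1-\rho v_1(R)\}$, where $v_1(R)$ is the volume of a ball. Hence $\Lambda$ is a ground state for $R^2\le m_0/4$ and for $R^2\ge m_0/2$. For the radii in between, we compare $\Lambda$ with the configurations
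\begin{equation}
x_p=e^Sp+u_p,\qquad p\in\Lambda,
\label{pert}
\end{equation}
where $S$ is symmetric and traceless, and $u$ is periodic under some sublattice of finite index. Up to a rotation, every periodic perturbation that preserves the density has this form.

Put $|S|^2={\rm tr}\,S^2$ and $D_\lambda u_p=u_{p+\lambda}-u_p$. The {\it size} of the perturbation is the maximum of $|S|$ and of all $|D_\lambda u_p|$ with $|\lambda|^2=m_0$. The total and longitudinal mean squared bond displacements are
\begin{equation}
T_m=\big\langle|D_\lambda u_p|^2\big\rangle,\qquad
L_m=\big\langle(\hat\lambda\cdot D_\lambda u_p)^2\big\rangle ,
\end{equation}
where the averages are over $p$ and over the shell $m$.

We call $\Lambda$ {\it stable} at radius $R$ if there are $\delta_0,c>0$, independent of the period, such that every perturbation of size at most $\delta_0$ satisfies
\begin{equation}
E_V(R;X)\ge E_V(R;\Lambda)+c\,(|S|^2+T_{m_0}).
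\label{stable}
\end{equation}
Statements ``among lattices'' refer to the case $u=0$.

\medskip
\noindent{\bf Theorem 1:} {\sl The lattice $E_8$ is stable for $1/2<R^2<8/9$. For $8/9<R^2<1$, it is a strict local maximum of $E_V(R)$ among lattices.}

\medskip
\noindent{\bf Theorem 2:} {\sl The lattice $D_4$ is stable for $1/2<R^2<3/4$. For $3/4<R^2<1$, its energy is lowered by arbitrarily small displacements with four points per cell. Among lattices, it is a strict local minimum for $1/2<R^2<4/5$ and a strict local maximum for $4/5<R^2<1$.}

\medskip
\noindent{\bf Theorem 3:} {\sl There is an $\epsilon_0>0$ such that $\Lambda_{24}$ is stable for $1<R^2<48/25+\epsilon_0$ and for $2-\epsilon_0<R^2<2$.}

\medskip
The numbers $4/5$, $8/9$ and $48/25$ are the three values of $m_0d/[2(d+1)]$. This is the squared circumradius of a regular $d$-simplex whose edge is the minimal distance.

\section{Harmonic Expansion of the Void Exclusion Probability}
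\label{harm}

\subsection{Smoothness of the Interactions}

\noindent{\bf Lemma 1:} {\sl For $d\ge4$, $v_n^{\rm int}$ is twice continuously differentiable in the centers as long as they are distinct. These derivatives are jointly continuous in the centers and $R$.}

\medskip
\noindent{\it Proof.} Put $w_j=x_j-x_1$. The gradient with respect to $x_1$ is the integral of the outward normal over the part of the first sphere that lies inside the other balls. It therefore has the form
\begin{equation}
\int f(x)\,\delta(|x|^2-R^2)\prod_j\Theta\big(\pm(|x-w_j|^2-R^2)\big)\,dx ,
\label{sph}
\end{equation}
with $f$ a polynomial. We show that every such integral is continuously differentiable in the distinct nonzero vectors $w_j$.

By the coarea formula, the weak derivative in $w_j$ is obtained by differentiating the $j$th step function. The resulting measure $\delta(|x|^2-R^2)\,\delta(|x-w_j|^2-R^2)\,dx$ is uniform on a $(d-2)$-sphere of radius $r=(R^2-|w_j|^2/4)^{1/2}$. Its mass is proportional to $r^{d-3}/|w_j|$, which tends to zero at tangency. A third sphere of radius $R$ cannot contain this $(d-2)$-sphere, and so meets it in a null set. By dominated convergence, the weak derivatives are continuous in all variables, and hence they are ordinary derivatives. $\square$

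\subsection{Second Variation}

For $\lambda\in\Lambda\setminus\{0\}$, define
\begin{equation}
d\mu_\lambda=\delta(|x|^2-R^2)\,\delta(|x-\lambda|^2-R^2)\prod_{\nu\in\Lambda\setminus\{0,\lambda\}}\Theta(|x-\nu|^2-R^2)\,dx .
\end{equation}
This measure is carried by the exposed part of the crease along which two spheres meet. Let $W_m(R)$ be the sum of the masses of the $\mu_\lambda$ over the shell $m$. It is continuous in $R$, and it vanishes if $R\ge{\cal R}_c$ or $4R^2\le m$. Thus only the shells $m<2m_0$ contribute.

For these shells, $W_m(R)>0$ whenever $m/4<R^2<{\cal R}_c^2$. Indeed, by (ii), the segment from $\lambda/2$ to a deep hole crosses the sphere $|x|=R$ in the relative interior of the facet. We also set
\begin{equation}
\sigma_m=m-2\Big(1+\frac1d\Big)R^2 .
\end{equation}

\noindent{\bf Lemma 2:} {\sl As the size of the perturbation (\ref{pert}) tends to zero,
\begin{align}
E_V(R;X)-E_V(R;\Lambda)={}&\frac{\rho\,|S|^2}{(d-1)(d+2)}\sum_m m\,\sigma_mW_m
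+\frac{\rho}{4(d-1)}\sum_mW_m\,Q_m\nonumber\\
&+o(|S|^2+T_{m_0}),
\label{expand}
\end{align}
uniformly in the period and in $R\le2{\cal R}_c$, where}
\begin{equation}
Q_m=\big[(d-2)m+4R^2\big]L_m-(4R^2-m)\,T_m .
\label{Qm}
\end{equation}

\noindent{\it Proof.} As in Ref.~\cite{Lu26}, we expand first in $u$ about the strained lattice and then in $S$.

For a small perturbation, (i) gives $|x_p-x_q|\ge\frac23|p-q|$. Hence only clusters of bounded diameter in $\Lambda$ occur in (\ref{series}). By Lemma 1, $E_V(R;X)$ is the average over $p$ of one fixed $C^2$ function of finitely many bond vectors $e^S\lambda+D_\lambda u_p$. The term linear in $u$ vanishes because $\langle D_\lambda u_p\rangle_p=0$. Writing $\lambda$ as a sum of minimal vectors shows that $\langle|D_\lambda u_p|^2\rangle_p=O(T_{m_0})$ for each of these bonds. Continuity of the second derivatives now gives
\begin{equation}
E_V(R;X)=E_V(R;e^S\Lambda)+\tfrac12H(u)+o(T_{m_0}),
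\end{equation}
with the stated uniformity, where $H$ is the second variation in $u$ at $\Lambda$.

To compute $H$, note that the uncovered volume is the integral of $\prod_p\Theta(|x-x_p|^2-R^2)$. Its mixed derivative in $x_0$ and $x_\lambda$ is $4\int x(x-\lambda)^{\sf T}d\mu_\lambda$. Write $x=\lambda/2+y$, so that $y\perp\lambda$ and $4|y|^2=4R^2-m$. The lattice symmetry $x\mapsto\lambda-x$ shows that $\mu_\lambda$ is even in $y$. The mixed derivative therefore equals $-K_\lambda$, where
\begin{equation}
K_\lambda=\int(\lambda\lambda^{\sf T}-4yy^{\sf T})\,d\mu_\lambda
=\Big[m\hat\lambda\hat\lambda^{\sf T}-\frac{4R^2-m}{d-1}\big(I-\hat\lambda\hat\lambda^{\sf T}\big)\Big]\int d\mu_\lambda .
\end{equation}
The last equality follows from (iv). Translation invariance fixes the diagonal block to be $\sum_\lambda K_\lambda$. Thus
\[
H(u)=\frac\rho2\sum_\lambda\langle D_\lambda u_p\cdot K_\lambda D_\lambda u_p\rangle_p ,
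\]
which gives the second sum in (\ref{expand}).

Next let $e(t)=E_V(R;e^{tS}\Lambda)$. Equivalently, we may keep the lattice fixed and deform each ball by $e^{-tS}$. The derivative is then the flux through the exposed surface,
\begin{equation}
e'(t)=2\rho\int(x\cdot Sx)\,\delta(|x|^2-R^2)\prod_{\lambda\ne0}\Theta(|x-e^{tS}\lambda|^2-R^2)\,dx .
\end{equation}
This has the form (\ref{sph}). Differentiating it and discarding the terms odd in $y$, we find
\begin{equation}
e''(0)=\frac\rho2\sum_\lambda\int\big[(\lambda\cdot S\lambda)^2+4(\lambda\cdot S\lambda)(y\cdot Sy)-8(\lambda\cdot Sy)^2\big]\,d\mu_\lambda .
\label{shear}
\end{equation}
Sum the integrand over an orthonormal basis of the traceless symmetric matrices. The result is
\[
\Big(1-\frac1d\Big)m^2-\frac4d\,m|y|^2-4m|y|^2=2m\sigma_m .
\]
By (iii), $e'(0)=0$ and $e''(0)$ is a constant multiple of $|S|^2$. The basis has $(d-1)(d+2)/2$ elements, so we obtain the first sum in (\ref{expand}). $\square$

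\medskip
To second order, all of the many-body terms thus combine into a network of compressed springs. Stretching a bond costs energy, and turning it releases energy. Stability depends on how small $L_m$ can be in comparison with $T_m$.

\section{Sharp Bounds on the Longitudinal Bond Displacement}
\label{korn}

An inequality $L_m\ge\kappa T_m$ is a discrete analog of Korn's inequality in elasticity. By Fourier expansion of $u$, it holds for all periods provided that
\begin{equation}
\big\langle(1-\cos k\cdot\lambda)\,[(e\cdot\hat\lambda)^2-\kappa]\big\rangle_{|\lambda|^2=m}\ge0
\label{symbol}
\end{equation}
for every $k\in\mathbb{R}^d$ and every real unit vector $e$. Our shells have isotropic fourth moments, so letting $k\to0$ with $e\perp k$ shows that $\kappa$ cannot exceed $1/(d+2)$.

\subsection{The $E_8$ and Leech Lattices}

\noindent{\bf Lemma 3:} {\sl The inequality $L_m\ge T_m/(d+2)$ holds for the shell $m=2$ of $E_8$ and for the shells $m=4,6$ of $\Lambda_{24}$. In $\Lambda_{24}$, we also have $T_6\ge0.99\,T_4$.}

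\medskip
The proof writes the left side of (\ref{symbol}) as a sum of squares on the first coordination shell. The idea of obtaining a global spectral bound from the neighborhood of one vertex goes back to Garland \cite{Ga73}.

\medskip
\noindent{\it Proof. Step 1: Harmonic decomposition.} Let $\Omega$ be the set of minimal vectors, rescaled to unit length. For functions on $\Omega$, let $(f,g)$ be the real part of the average of $f\bar g$. Put $n=4$ for $E_8$ and $n=6$ for $\Lambda_{24}$.

The set $\Omega$ is a tight spherical $(2n-1)$-design, which has the following consequences \cite{De77}. The functions on $\Omega$ form an orthogonal sum ${\cal H}_0\oplus\cdots\oplus{\cal H}_n$. For $j<n$, the space ${\cal H}_j$ is an isometric copy of the spherical harmonics of degree $j$, and ${\cal H}_n$ consists of even functions. Let $A_tf(x)$ be the average of $f(y)$ over the $y\in\Omega$ with $x\cdot y=t$. Then $A_t$ acts on ${\cal H}_j$ as the Gegenbauer value $P_j(t)$, where $P_0=1$, $P_1=t$ and
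\[
(j+d-2)P_{j+1}=(2j+d-2)\,tP_j-jP_{j-1}.
\]
Table~\ref{eig} lists the values that we need. Note that $A_1$ is the identity and $P_j(1)=1$.

\begin{table}[h]
\caption{The eigenvalues $P_j(t)$.}
\label{eig}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}\hline
$d$&$t$&$j=0$&1&2&3&4&5&6\\ \hline
8&$1/2$&1&$1/2$&$1/7$&$-1/28$&$-1/14$&&\\
8&0&1&0&$-1/7$&0&$1/21$&&\\ \hline
24&$1/2$&1&$1/2$&$5/23$&$7/92$&$19/1150$&$-1/460$&$-1/230$\\
24&$1/4$&1&$1/4$&$1/46$&$-11/736$&$-5/736$&$1/2944$&$1/736$\\
24&0&1&0&$-1/23$&0&$3/575$&0&$-1/1035$\\ \hline
\end{tabular}
\end{table}

Let $\varphi(x)=\exp(i\sqrt{m_0}\,k\cdot x)$, with components $\varphi_j\in{\cal H}_j$, and let $Z$ denote multiplication by $e\cdot x$. Then $Z{\cal H}_j\subset{\cal H}_{j-1}\oplus{\cal H}_{j+1}$. For $j\le n-2$, this is the usual rule for spherical harmonics. For $j=n-1$ and $j=n$, it follows from parity and self-adjointness. Write
\[
Z\varphi_j=a_{j+1}+b_{j-1},\qquad a_j,b_j\in{\cal H}_j,\qquad a_0=b_n=0 .
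\]

For $j\le n-2$, we have
\begin{equation}
\|\varphi_j\|^2=(2j+d)\|a_{j+1}\|^2-(2j+d-4)\|b_{j-1}\|^2 .
\label{ladder}
\end{equation}
To see this, regard the three functions as homogeneous harmonic polynomials. Then $(e\cdot x)\varphi_j=a_{j+1}+|x|^2b_{j-1}$ and $\partial_e\varphi_j=(2j+d-2)b_{j-1}$. In the Fischer norm $\|f\|_F^2=\bar f(\partial)f$, the squared norm of $(e\cdot x)\varphi_j$ can be evaluated in two ways:
\[
\|\varphi_j\|_F^2+\|\partial_e\varphi_j\|_F^2=\|a_{j+1}\|_F^2+2(2j+d-2)\|b_{j-1}\|_F^2 .
\]
On harmonics of degree $j$, one has $\|f\|_F^2=d(d+2)\cdots(d+2j-2)\|f\|^2$, and (\ref{ladder}) follows.

\medskip
\noindent{\it Step 2: Identities from translation invariance.} Define
\[
F_t=(\varphi,A_t\varphi),\qquad U_t=(Z\varphi,ZA_t\varphi),\qquad V_t=(Z\varphi,A_tZ\varphi).
\]
Since $|\varphi|=1$, we have $F_1=1$ and $V_1=1/d$.

Now take $t$ from Table~\ref{eig}, and choose $x,y\in\Omega$ uniformly subject to $x\cdot y=t$. By (iv), the vector $\lambda=\sqrt{m_0}\,(x-y)$ is uniform on the shell $m=2m_0(1-t)$. Given $\lambda$, the vector $x+y$ has isotropic second moments in $\lambda^\perp$, again by (iv). Hence $F_t=\langle\cos k\cdot\lambda\rangle$. Put $N_t=\langle(e\cdot\hat\lambda)^2\cos k\cdot\lambda\rangle$. Averaging $(e\cdot x\mp e\cdot y)^2\cos k\cdot\lambda$ gives
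\begin{equation}
U_t-V_t=(1-t)N_t,\qquad U_t+V_t=\frac{1+t}{d-1}\,(F_t-N_t).
\label{UV}
\end{equation}
In particular, $J:=dU_0+(d-2)V_0-F_0$ vanishes. For $d=24$, so does
\[
J':=4784U_{1/2}+3680V_{1/2}-276F_{1/2}-207J-2376V_1+99F_1 .
\]

With $\kappa=1/(d+2)$, the left side of (\ref{symbol}) is
\[
q_t=\frac{2}{d(d+2)}+\frac{F_t}{d+2}-N_t .
\]
Substitution of (\ref{UV}) verifies the following identities, the first for $d=8$ and the other two for $d=24$:
\begin{align}
3240\,q_{1/2}&=-6160U_{1/2}+6608V_{1/2}+276F_{1/2}-63J+432V_1+27F_1,\label{c1}\\
1287\,q_{1/2}&=-2392U_{1/2}+2714V_{1/2}+39F_{1/2}+99V_1+J'/400,\label{c2}\\
10725\,q_{1/4}&=-10304U_{1/4}+17756V_{1/4}+210F_{1/4}+825V_1+J'/16 .\label{c3}
\end{align}

\medskip
\noindent{\it Step 3: Positivity.} Write out $J$ and $J'$, so that each right side becomes $\sum_t(g^tU_t+h^tV_t+f^tF_t)$ with numerical coefficients $g^t,h^t,f^t$. Put $g_j=\sum_tg^tP_j(t)$, and define $h_j$ and $f_j$ in the same way. The right side then equals
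\[
\sum_jf_j\|\varphi_j\|^2+\sum_j\big(a_j+b_j,\;(h_j+g_{j-1})a_j+(h_j+g_{j+1})b_j\big).
\]
Eliminating $\|\varphi_j\|^2$ for $j\le n-2$ by means of (\ref{ladder}), we arrive at
\begin{equation}
f_{n-1}\|\varphi_{n-1}\|^2+f_n\|\varphi_n\|^2+\sum_{j=0}^n\big[\alpha_j\|a_j\|^2+\beta_j(a_j,b_j)+\gamma_j\|b_j\|^2\big].
\label{sos}
\end{equation}
If we set $f_j'=f_j$ for $0\le j\le n-2$ and $f_j'=0$ otherwise, the coefficients are
\begin{align*}
\alpha_j&=h_j+g_{j-1}+(2j+d-2)f'_{j-1},\\
\beta_j&=2h_j+g_{j-1}+g_{j+1},\\
\gamma_j&=h_j+g_{j+1}-(2j+d-2)f'_{j+1}.
\end{align*}
Their values are given in Table~\ref{cert}. Every entry is nonnegative and $\beta_j^2\le4\alpha_j\gamma_j$. Hence (\ref{sos}) is nonnegative, which proves (\ref{symbol}).

\begin{table}[h]
\caption{The coefficients $(\alpha_j,\beta_j,\gamma_j)$ in (\ref{sos}). Zeros are exact. The nonzero $\beta_j$ are positive and rounded up, and all other entries are rounded down. A dash marks a term that is absent.}
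\label{cert}
\begin{tabular}{|c|c|c|c|}\hline
$j$&Identity (\ref{c1})&Identity (\ref{c2})&Identity (\ref{c3})\\ \hline
0&(--, --, 2592)&(--, --, 1188)&(--, --, 14850)\\
1&(0, 0, 2468)&(0, 0, 732)&(0, 0, 4930)\\
2&(0, 0, 1650)&(0, 0, 422)&(0, 0, 1256)\\
3&(77, 0, 612)&(22, 45, 236)&(463, 786, 374)\\
4&(162, --, --)&(51, 101, 143)&(787, 1289, 554)\\
5&&(76, 146, 97)&(900, 1423, 667)\\
6&&(86, --, --)&(695, --, --)\\ \hline
$f_{n-1},\,f_n$&17, 10&0.16, 0.08&6, 6\\ \hline
\end{tabular}
\end{table}

Finally, $1-F_t=\sum_j[1-P_j(t)]\|\varphi_j\|^2$. For $d=24$, Table~\ref{eig} shows that $1-P_j(1/4)\ge0.99\,[1-P_j(1/2)]$ for every $j$. Summing over the Fourier modes of $u$ gives $T_6\ge0.99\,T_4$. $\square$

\subsection{The $D_4$ Lattice}

For $D_4$, the long-wavelength value $1/6$ is not the correct constant.

\medskip
\noindent{\bf Lemma 4:} {\sl In $D_4$, we have $L_2\ge T_2/7$. With the minimal vectors taken to be the permutations of $(\pm1,\pm1,0,0)$, equality holds for}
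\begin{equation}
u_p=(0,1,-1,0)\cos k\cdot p,\qquad k=(0,\pi/2,\pi/2,\pi).
\label{mode}
\end{equation}

\noindent{\it Proof.} Put $c_i=\cos k_i$ and $s_i=\sin k_i$. Let $\bar c$ be the mean of the $c_i$, and define
\[
z_i=c_i-\bar c,\qquad A=1-\bar c^{\,2},\qquad h=2A-|s|^2=|z|^2-2A .
\]
For $\kappa=1/7$, the left side of (\ref{symbol}) is a positive multiple of
\begin{align}
q&=\sum_{i<j}\big\{[7(e_i^2+e_j^2)-2](1-c_ic_j)+14e_ie_js_is_j\big\}\nonumber\\
&=14\sum_iz_i^2e_i^2+7(s\cdot e)^2-h .
\label{qD4}
\end{align}
The second form follows from $2(1-c_ic_j)=(c_i-c_j)^2+s_i^2+s_j^2$. It vanishes for the mode (\ref{mode}).

In proving $q\ge0$, we may assume that $h>0$. Since $q$ is unchanged under $c\mapsto-c$, we may also assume that $\bar c\ge0$. If $14z_i^2\ge h$ for all $i$, there is nothing to prove. Suppose, therefore, that $\theta:=14z_1^2/h<1$.

We first show that
\begin{equation}
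h\le z_1^2+z_j^2+(z_1+z_j)^2\qquad(j=2,3,4).
\label{pair}
\end{equation}
Take $j=2$, and set $g=z_1+z_2$ and $w=c_3+c_4$. Then
\[
h=z_1^2+z_2^2+g^2+wg-s_3^2-s_4^2 .
\]
The inequalities $(1\pm c_3)(1\pm c_4)\ge0$ give $s_3^2+s_4^2\ge|w|(2-|w|)$. The bound $|w+2g|=|c_1+c_2|\le2$ gives $wg\le|w|(2-|w|)/2$. This proves (\ref{pair}).

It follows that $14z_j^2\ge4h$ for $j\ge2$, because otherwise the right side of (\ref{pair}) would be less than $(1+4+9)h/14$. Let a prime denote omission of the first coordinate. Then
\[
q\ge-(1-\theta)he_1^2+3h|e'|^2+7(s\cdot e)^2 .
\]
The Cauchy--Schwarz inequality, applied to $s_1e_1=s\cdot e-s'\cdot e'$, gives
\[
s_1^2e_1^2\le\Big(\frac17+\frac{|s'|^2}{3h}\Big)\big[7(s\cdot e)^2+3h|e'|^2\big].
\]
It is thus enough to prove $s_1^2\ge(1-\theta)(h+|s'|^2)/3$. Since $h+|s'|^2=2A-s_1^2$, this is the same as
\begin{equation}
(4-\theta)s_1^2\ge2(1-\theta)A .
\label{last}
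\end{equation}

The nonnegative numbers $1-c_i$ sum to $4(1-\bar c)$. Hence $|z|^2\le12(1-\bar c)^2$, and so $h\le10(1-\bar c)^2$. Put $\zeta=|z_1|/(1-\bar c)$. Then $\theta\ge7\zeta^2/5$, and in particular $\zeta<1$. Since $|c_1|\le(1-\zeta)\bar c+\zeta$, the concavity of $1-x^2$ gives $s_1^2\ge(1-\zeta)A$. Thus (\ref{last}) follows from
\[
2-4\zeta+\theta(1+\zeta)\ge0 .
\]
This is clear for $\zeta\le1/2$. For $\zeta>1/2$, the left side is at least $2(1-\zeta)^2$. $\square$

\section{Results for the Three Lattices}
\label{results}

\subsection{Thresholds for $E_8$ and $D_4$}

Inserting Lemmas 3 and 4 in (\ref{Qm}), we obtain
\begin{equation}
Q_m\ge\frac{2d}{d+2}\,\sigma_mT_m\quad(E_8,\ \Lambda_{24}),\qquad
Q_2\ge\frac67\,(3-4R^2)\,T_2\quad(D_4).
\label{Qbound}
\end{equation}

For $E_8$ and $1/2<R^2<1$, only the shell $m=2$ occurs in (\ref{expand}), with $W_2>0$ and $\sigma_2=2-9R^2/4$. If $R^2<8/9$, then (\ref{expand}) and (\ref{Qbound}) give (\ref{stable}). If $R^2>8/9$, the coefficient of $|S|^2$ is negative. This proves Theorem 1.

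For $D_4$, we have $\sigma_2=2-5R^2/2$, which changes sign at $R^2=4/5$. This gives the statements among lattices. Together with (\ref{Qbound}), it also gives stability for $R^2<3/4$. The mode (\ref{mode}) has four points per cell and attains equality in (\ref{Qbound}). For $R^2>3/4$, its small multiples therefore lower the energy. This proves Theorem 2.

\subsection{The Leech Lattice}

Here $\sigma_4=4-25R^2/12$ and $\sigma_6=6-25R^2/12$. Both are positive for $1<R^2<48/25$, and stability follows as before.

For $48/25\le R^2<2$, we have $\sigma_4\le0<\sigma_6$. Since $T_6\ge0.99\,T_4$, both sums in (\ref{expand}) are positive definite provided that
\begin{equation}
\sigma_4W_4+0.99\,\sigma_6W_6>0 .
\label{crit}
\end{equation}
This holds at $R^2=48/25$, where $\sigma_4=0$ and $W_6>0$. By continuity, it holds slightly beyond that radius.

As $R^2\to2$, we have $\sigma_4\to-1/6$ and $\sigma_6\to11/6$. Since $0.99\cdot11\cdot28>303$, the following lemma establishes (\ref{crit}) near the covering radius and completes the proof of Theorem 3.

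\medskip
\noindent{\bf Lemma 5:} {\sl As $R^2$ increases to $2$, the ratio $W_6/W_4$ tends to a limit greater than $28/303$.}

\medskip
\noindent{\it Proof.} We use the Conway--Parker--Sloane classification of the deep holes; see Chaps.~16 and 23--25 of Ref.~\cite{Co99}. There is one orbit of deep holes for each of the 23 Niemeier lattices $N$ that have roots. The vectors $r_i$ from such a hole to its nearest lattice points form the extended Dynkin diagram of the root system of $N$. The components have ranks $n_a$, with $\sum_an_a=24$, and a common Coxeter number $h$. On each component, the marks $c_i$ satisfy $\sum c_ir_i=0$ and $\sum c_i=h$. If ${\cal W}$ is the Weyl group and $v$ is the covolume of the root lattice, the stabilizer of the hole has order $v\,|{\rm Aut}\,N|/|{\cal W}|$.

Let $R^2=2-\epsilon$. For small $\epsilon$, the void consists of one pocket of diameter $O(\epsilon)$ at each deep hole. If we write the displacement from the hole as $\epsilon y$, the pocket is given by
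\[
1-2y\cdot r_i+\epsilon|y|^2\ge0\quad\mbox{for all }i .
\]
This is a smooth perturbation of the simple polytope $\Pi_N=\{y:\ell_i(y)\ge0\}$, where $\ell_i=1-2y\cdot r_i$. The mass of the crease between faces $i$ and $j$, divided by $\epsilon^{22}$, therefore tends to $\int_{\Pi_N}\delta(\ell_i)\delta(\ell_j)\,dy$.

The polytope $\Pi_N$ is a product of simplices with barycentric coordinates $c_i\ell_i/h$. Hence the last integral is
\[
{\rm vol}(\Pi_N)\,\frac{c_ic_j}{h^2}\times
\begin{cases}n_a(n_a-1),& i,j\mbox{ in the same component }a,\\ n_an_b,& i,j\mbox{ in different components }a,b.\end{cases}
\]
Adjacent nodes correspond to the shell $m=6$, and nonadjacent nodes to $m=4$. (The two nodes of an $A_1$ component contribute nothing.)

On a component of rank at least two, the sum of $c_ic_j$ over the edges is $\sum c_i^2$. The marks of the types $A$, $D$ and $E$ all satisfy $(n_a-1)\sum c_i^2=h(h-2)$. Put $Y=24(1-2/h)$. In units of ${\rm vol}(\Pi_N)$, the adjacent pairs then contribute $Y$, and all pairs together contribute $276-Y/2$.

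Moreover, $\Pi_N$ is congruent to $h/2$ times an alcove of the affine Weyl group, so its volume is $(h/2)^{24}v/|{\cal W}|$. The number of holes of type $N$ per cell is inversely proportional to the order of the stabilizer. Type $N$ therefore enters with a weight proportional to $\omega_N=h^{24}/|{\rm Aut}\,N|$, and
\begin{equation}
\lim\frac{W_6}{W_4}=\frac{\bar Y}{276-3\bar Y/2},
\end{equation}
where $\bar Y$ is the mean of $Y$ with these weights. This limit exceeds $28/303$ exactly when
\begin{equation}
\sum_N\omega_N\Big(\frac1h-\frac1{30}\Big)<0 .
\label{mass}
\end{equation}

\begin{table}[h]
\caption{Weights of the deep holes with $h\ge12$ and $h\ne30$.}
\label{holes}
\begin{tabular}{|c|c|c|c|}\hline
Root system&$h$&$|{\rm Aut}\,N|/|{\cal W}|$&$\omega_N/10^6$\\ \hline
$D_{24}$&46&1&$>1540$\\
$A_{24}$&25&2&$<115$\\
$D_{12}^2$&22&2&$<86$\\
$D_{10}E_7^2$&18&2&$<43$\\
$A_{17}E_7$&18&2&$<37$\\
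$A_{15}D_9$&16&2&$<21$\\
$D_8^3$&14&6&$<4$\\
$A_{12}^2$&13&4&$<4$\\
$A_{11}D_7E_6$&12&2&$<5$\\
$E_6^4$&12&48&$<1$\\ \hline
\end{tabular}
\end{table}

By Table~\ref{holes}, the $D_{24}$ term in (\ref{mass}) is less than $-1.7\times10^7$. The two types with $h=30$ contribute zero. The five types with $16\le h\le25$ contribute less than $4.3\times10^6$ in total. Each of the remaining fifteen has $\omega_N/h<5\times10^5$. For $h\ge12$ this is read from the table, and for $h\le10$ it already follows from $\omega_N/h\le h^{23}/|{\cal W}|<3.6\times10^5$. The positive terms thus total less than $1.2\times10^7$, which proves (\ref{mass}). $\square$

\subsection{Averaging over the Radius}

At fixed density, the quantizer error is proportional to $\int_0^\infty2R\,E_V(R)\,dR$ \cite{To10}. As a by-product of the preceding bounds, {\sl all three lattices are stable in the sense of (\ref{stable}) for this energy}, despite the unstable ranges in Theorems 1 and 2.

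Indeed, $E_V(R)$ vanishes for $R\ge2{\cal R}_c$ under small perturbations, so Lemma 2 may be integrated. The measure $\int2R\,\mu_\lambda\,dR$ is uniform on the Voronoi facet of $\lambda$. Since $\sigma_m$ and the bounds (\ref{Qbound}) are linear in $R^2$, we need only replace $R^2$ by the mean of $|x|^2$ on that facet.

For $D_4$, the facet is a regular octahedron, and the mean is $13/20<3/4$. For the minimal vectors of $E_8$ and $\Lambda_{24}$, the facet is a convex polytope inside a $(d-1)$-ball of squared radius $m_0/4$ about its center. Integration along rays shows that the mean is strictly less than
\[
\frac{m_0}4\Big(1+\frac{d-1}{d+1}\Big)=\frac{m_0d}{2(d+1)},
\]
which is the value at which $\sigma_{m_0}$ vanishes. The shell $m=6$ contributes only nonnegative terms.

\section{Concluding Remarks and Discussion}
\label{conc}

Resolving the energy $E_V(R)$ by radius gives a mechanism for the pattern observed in Ref.~\cite{To10}. A shell of neighbors resists shear only while $R$ is smaller than the circumradius of the regular simplex with that edge length. In $D_4$ and $E_8$, the Voronoi cell is determined by a single shell, and the deep holes are still open when this radius is reached. The Leech lattice has a second shell of facets that continues to resist up to the covering radius. The example of $D_4$ shows that stability among lattices can overestimate the true range, even when the elastic response is isotropic. Lemma 3 rules this out for $E_8$.

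We have not decided the threshold radii themselves for $D_4$ and $E_8$, where the second variation degenerates. Nor do we claim that a stable lattice is a global ground state.

Our result for the Leech lattice is incomplete. It omits part of the interval $1.385<R<1.415$, out of the full range $1<R<\sqrt2$. On the omitted part, (\ref{crit}) is sufficient for stability, and $2\sigma_4W_4+3\sigma_6W_6\ge0$ is necessary. Both conditions involve only the ratio $W_6/W_4$, which can in principle be computed from the known list of deep and shallow holes \cite{Co99}. We conjecture that the Leech lattice is stable at every radius between its packing and covering radii.

\end{document}
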